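\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bs}{\bm{\beta}^{\star}}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\x}{\bm{x}}
\newcommand{\h}{\bm{h}}

\title{\bf An Elementary Proof of the Error Bound for Penalized Bernstein Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Bernstein support vector machine (BernSVM) replaces the hinge loss by a $C^2$ spline. The main theorem of Kharoubi, Mkhadri and Oualkacha states that its weighted Lasso version estimates an $s$-sparse target at the rate $\sqrt{s\log(p)/n}$. We give a short, self-contained proof, with the same tuning parameter and sample size condition, under weaker assumptions than the original argument uses. The curvature of the empirical loss is obtained from Markov's inequality on a lattice and one random rounding. No symmetrization, contraction, peeling or concentration inequality for suprema is needed. When the bound is small, we also recover the original explicit constant.
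\end{abstract}

\noindent{\bf Keywords}: SVM, Weighted Lasso, Restricted strong convexity, Random rounding, Non-asymptotic error bound.

\section{Introduction}

Sparse support vector machines are used for classification when the number $p$ of predictors exceeds the sample size $n$ and only $s$ predictors matter. For the hinge loss with an $\ell_1$ penalty, \citet{peng} obtained an estimation error of order $\sqrt{s\log(p)/n}$. Smooth versions of this loss are easier to optimize, and error bounds for kernel smoothing are given by \citet{wang} and \citet{zhou}. \citet{kmo}, abbreviated KMO below, built a smooth loss from Bernstein polynomials. Their main result, Theorem~3, asserts the same rate for the weighted Lasso.

The hard step in such a result is a lower bound on the curvature of the empirical loss, uniform over a cone \citep{negahban}. KMO equate the loss with its second order Taylor polynomial at the target. This leaves a gap, since the remainder is omitted and the loss grows only linearly. The usual rigorous route localizes the estimator and bounds the supremum of an empirical process by symmetrization, the Ledoux--Talagrand contraction principle and a deviation inequality; see \citet{vdg}, \citet{chinot} and \citet{he}. Other proofs construct nets \citep{dedieu,dorsi}.

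We replace these tools by one lemma. The curvature supplied by an observation is bounded below by a multiple of $\log(1+a^2)$, with $a$ linear in the parameter. This function has an explicit negative exponential and a bounded second derivative. The first property gives a lower bound at every point of a lattice, and the second extends it to all of $\R^p$ by averaging. The bound applies directly to the estimator, so no localization is required.

The ingredients have precedents. The closest is the lattice with summable $\ell_1$ weights and unbiased rounding of \citet{barron} and \citet{chatterjee}, a relative of Maurey's sampling argument. They use it to bound the risk of penalized likelihood estimators. Logarithmic truncation is borrowed from \citet{catoni}, and \citet{oliveira} obtained lower bounds for quadratic forms under fourth moments by averaging. Measuring curvature by a difference of gradients is standard \citep{sun}, as is the weighted cone argument \citep{huang}. Our contribution is to combine these ideas into a short proof.

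Section~2 fixes the notation. Section~3 gives the assumptions and the results, and Section~4 discusses them. The proofs are in the Appendix.

\section{The penalized BernSVM}

Fix $\delta>0$. The BernSVM loss $B_\delta$ is the $C^2$ function that equals $(1-t)_+$ for $|t-1|\ge\delta$ and has second derivative
\[
B_\delta''(t)=\frac{3}{4\delta^3}\big(\delta^2-(1-t)^2\big)_+ .
\]
Thus $B_\delta$ is convex, $|B_\delta'|\le1$, and $B_\delta''$ is Lipschitz with constant $3/(2\delta^2)$.

Let $(\x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\x,y)\in\R^p\times\{-1,1\}$, with $p\ge2$, and let $\bm X$ be the design matrix. The target $\bs$ minimizes $\E B_\delta(y\x^\top\bm\beta)$, and its support $S$ has size $s\ge1$. The estimator is any
\begin{equation}\label{est}
\bh\in\arg\min_{\bm\beta\in\R^p}\ \ell(\bm\beta)+\lambda_1\|\bm W\bm\beta\|_1,
\qquad
\ell(\bm\beta)=\frac1n\sum_{i=1}^nB_\delta(y_i\x_i^\top\bm\beta),
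\end{equation}
where $\bm W=\mathrm{diag}(w_j)$, with $w_j\ge0$ on $S$ and $w_j>0$ on $S^c$.

In the notation of KMO, put $w_{\max}=\max_{j\in S}w_j$ and $w_{\min}=\max_{j\notin S}w_j^{-1}$. Fix $\gamma>w_{\max}$, and let
\[
\Gamma=1+\gamma w_{\min},\qquad
\C=\{\h:\|\bm W_{S^c}\h_{S^c}\|_1\le\gamma\|\h_S\|_1\}.
\]
Every $\h\in\C$ satisfies $\|\h\|_1\le\Gamma\sqrt s\,\|\h\|_2$. Finally, set
\[
\bm z=-\nabla\ell(\bs),\qquad z^\star=\|\bm z\|_\infty,\qquad
P_1=\{z^\star\le(\gamma-w_{\max})\lambda_1/\Gamma\}.
\]

\section{Theoretical guarantees for the penalized BernSVM}

\subsection{The error bound for the weighted Lasso}

We use the following assumptions, in which all constants are positive.
\begin{itemize}
\item[\bf A1:] The rows $\x_i$ are Gaussian or sub-Gaussian and, with probability at least $1-e^{-c_0n}$,
\[
\frac{\|\bm X\h\|_2^2}{n}\ge\kappa_1\|\h\|_2^2-\kappa_2\frac{\log p}{n}\|\h\|_1^2\qquad(\h\in\C).
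\]
\item[\bf A2:] The event $G=\{B_\delta''(y\x^\top\bs)\ge\kappa_3\}$ satisfies
\[
\E[\bm1_G(\x^\top\h)^2]\ge\alpha\,\E(\x^\top\h)^2\qquad(\h\in\C).
\]
\item[\bf A3:] The columns satisfy $n^{-1}\sum_ix_{ij}^2\le M^2$ for all $j$.
\end{itemize}
We also keep the sample size condition of KMO (their Lemma~1),
\begin{equation}\label{size}
n>2\kappa_2\Gamma^2s\log(p)/\kappa_1 .
\end{equation}
Assumption A1 is theirs, and their density assumption A4 is not needed. The wording of A2 and A3 differs from theirs for the following reasons.

\begin{rem}\label{reading}
KMO print A3 without the factor $n^{-1}$. That version implies ours, but it is incompatible with large $n$: taking $\h=\bm e_j$, $j\in S$, in A1 and using \eqref{size} gives $M^2/n>\kappa_1/2$. Our version agrees with the standardization in their Section~2.

Their A2 asks for a ball on which $B_\delta''(y\x^\top\bs)>\kappa_3$, and their Appendix~B applies this inequality to every observation. This is the case $P(G)=1$, $\alpha=1$ of our A2. Much less suffices. For centered Gaussian $\x$ and $P(G)\ge q$, we may take $\alpha=q^3/8$, because a standard normal variable lies in $[-q/2,q/2]$ with probability at most $q/2$. For a fixed law with a density, $P(G)>0$ is enough, since $\E[\bm1_G\x\x^\top]$ is then positive definite.
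\end{rem}

Some link between the ball and the data is necessary. Appendix~C shows that the rate can fail if the ball is only assumed to exist.

Write $\sigma(\h)^2=\E(\x^\top\h)^2$. Taking expectations in A1 gives
\begin{equation}\label{pop}
\sigma(\h)^2\ge\nu\|\h\|_2^2\quad(\h\in\C),\qquad
\nu=(1-e^{-c_0n})\Big(\kappa_1-\kappa_2\Gamma^2\frac{s\log p}{n}\Big),
\end{equation}
and $(1-e^{-c_0})\kappa_1/2\le\nu\le\kappa_1$ by \eqref{size}. We use sub-Gaussianity only through the moment bounds
\begin{equation}\label{mom}
\max_j\E x_j^2\le K,\qquad \E(\x^\top\h)^4\le K\sigma(\h)^4\quad(\h\in\C).
\end{equation}
The second holds whether the sub-Gaussian norm of $\x^\top\h$ is bounded by a multiple of $\sigma(\h)$ or, in view of \eqref{pop}, of $\|\h\|_2$.

Below, constants depend only on $\delta,\gamma,w_{\max},w_{\min},K$ and the constants in the hypotheses, and never on $n,p,s$. Both A3 and $P_1$ are conditions on the observed sample. When they are assumed, the conclusions concern the samples that satisfy them.

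The first lemma contains the probabilistic work. Define
\[
\eta=\sqrt{\frac{\log(2p+1)}{n}},\qquad
N(\bm v)=\frac{\|\bm v_S\|_1}{\sqrt n}+\eta\|\bm v_{S^c}\|_1\le\eta\|\bm v\|_1,
\]
and let $f(a)=\log(1+a^2)$ and $g(a)=a^2/(1+a^2)$. Then
\begin{equation}\label{fg}
e^{-f}=1-g,\quad |f''|,|g''|\le2,\quad f(a)\le\min\{a^2,|a|\},\quad g(a)\ge a^2-a^4 .
\end{equation}

\begin{lemma}\label{round}
Let $\bm U_1,\dots,\bm U_n$ be independent copies of $\bm U\in\R^p$, with $\max_j\E U_j^2\le K$, and let $t>0$. Outside an event of probability at most $e^{s+1-nt}$, if $\max_jn^{-1}\sum_iU_{ij}^2\le M^2$, then for all $\bm v\in\R^p$,
\[
\frac1n\sum_{i=1}^nf(\bm U_i^\top\bm v)\ge\E g(\bm U^\top\bm v)-(1+K+M^2)N(\bm v)-t .
\]
\end{lemma}

It yields restricted strong convexity, which we express through
\[
\Delta(\h)=\h^\top\{\nabla\ell(\bs+\h)-\nabla\ell(\bs)\}\ge0 .
\]

\begin{lemma}\label{rsc}
Assume A1--A3 and \eqref{size}, and put $\bar\kappa=\frac9{16}\alpha\kappa_3\nu$. There are constants $c,r>0$ such that, outside an event of probability at most $e^{s+1-cn}$,
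\[
\Delta(\h)\ge\bar\kappa\|\h\|_2\min\{\|\h\|_2,r\}
\]
for all $\h\in\C$ with $N(\h)\le c\|\h\|_2$.
\end{lemma}

Both lemmas are proved in Appendix~A. We can now state the main result.

\begin{theorem}\label{main}
Assume A1--A3, \eqref{size} and $P_1$, and let $\lambda_1\ge b\sqrt{\log(p)/n}$ for a constant $b>0$. Then $\bh-\bs\in\C$, and there are constants $c_1,C>0$ with the following properties.
\begin{itemize}
\item[(i)] If $\lambda_1\sqrt s\le c_1$, then outside an event of probability at most $e^{-c_1n}$,
\[
\|\bh-\bs\|_2\le\frac{2(z^\star+w_{\max}\lambda_1)\sqrt s}{\alpha\kappa_1\kappa_3}.
\]
\item[(ii)] Whatever the size of $\lambda_1\sqrt s$, outside an event whose probability tends to zero as $n\to\infty$,
\[
\|\bh-\bs\|_2\le C(z^\star+w_{\max}\lambda_1)\sqrt s .
\]
\end{itemize}
In particular, for fixed $\xi\in(0,1)$ and
\begin{equation}\label{lam}
\lambda_1=\sqrt2\,M\,\frac{1+\gamma w_{\min}}{\gamma-w_{\max}}\sqrt{\frac{\log(2p/\xi)}{n}},
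\end{equation}
we have
\[
\|\bh-\bs\|_2=O_P\big(\sqrt{s\log(p)/n}\big).
\]
\end{theorem}

The proof is in Appendix~B. The last assertion is Theorem~3 of KMO. For $\alpha=1$, part (i) is the explicit inequality from which they deduce it, with their constant $\kappa=\kappa_1\kappa_3/2$. Part (i) already covers every case in which the rate tends to zero. Part (ii) covers the rest of the range \eqref{size}.

\begin{rem}\label{score}
The event $P_1$ is a hypothesis here, as it is in KMO. Each $z_j$ is an average of independent variables bounded in absolute value by $|x_{ij}|$. They are centered, because $\bs$ minimizes the population loss. If A3 holds almost surely, independence of the rows forces $|x_{ij}|\le M$. For the choice \eqref{lam}, Hoeffding's inequality then gives $P(P_1^c)\le2p\,e^{-\log(2p/\xi)}=\xi$. For unbounded sub-Gaussian rows, the same bound holds when the constant $M$ is large enough.
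\end{rem}

\begin{rem}
Since $z^\star\le M$ under A3, the event $P_1$ is automatic when $\lambda_1\ge M\Gamma/(\gamma-w_{\max})$. Part (ii) then gives the worst-case bound of KMO's Theorem~2, in our normalization and with $C$ in place of $1/\kappa$. We do not claim their constant for such large $\lambda_1$, where the bound does not tend to zero.
\end{rem}

\subsection{The error bound with estimated weights}

Suppose that \eqref{est} is solved with data-dependent weights $\hat w_j\ge0$, while $\C$ and $P_1$ are still defined by the fixed weights $w_j$. The proof of Theorem~\ref{main} uses only upper bounds for the weights on $S$ and lower bounds on $S^c$, and its exceptional events do not involve $\hat w_j$. The theorem therefore holds unchanged on
\[
\Omega_0=\{\hat w_j\le w_j\text{ for }j\in S\}\cap\{\hat w_j\ge w_j\text{ for }j\notin S\}.
\]
This gives Theorem~4 of KMO.

\section{Discussion}

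The proof never approximates the loss by a quadratic and never bounds the empirical Hessian. It needs only a one-sided estimate for the fixed function $\log(1+a^2)$, and for that estimate the column norms and four moments are enough. Rounding preserves the norm $N$ in expectation and has variance controlled by the same norm, so a single lattice serves all vectors at once. The rounded vector need not belong to the cone, because A1 and A2 are applied only after the averaging.

Part (i) uses only that the loss is convex and that its second derivative is Lipschitz. It therefore applies, under the same hypotheses, to the logistic loss and to hinge losses smoothed by a nonnegative Lipschitz kernel.

\section{Appendix}

\subsection{Appendix A}

\begin{proof}[Proof of Lemma~\ref{round}]
Let $D(\bm v)=\E g(\bm U^\top\bm v)-n^{-1}\sum_if(\bm U_i^\top\bm v)$. For a fixed $\bm u$, put $m=\E g(\bm U^\top\bm u)$. Since $e^{-f}=1-g$,
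\[
\E e^{nD(\bm u)}=\{e^m(1-m)\}^n\le1 .
\]
Write $N(\bm v)=\sum_j\eta_j|v_j|$, with $\eta_j=n^{-1/2}$ on $S$ and $\eta_j=\eta$ on $S^c$. On the lattice $\Lambda=\prod_j\eta_j\mathbb Z$, summing geometric series gives
\[
\sum_{\bm u\in\Lambda}e^{-nN(\bm u)}
=\prod_{j=1}^p\sum_{k\in\mathbb Z}e^{-n\eta_j^2|k|}
=\Big(\frac{e+1}{e-1}\Big)^s\Big(1+\frac1p\Big)^{p-s}\le e^{s+1}.
\]
By Markov's inequality and a union bound, outside an event of probability at most $e^{s+1-nt}$ we have $D(\bm u)\le N(\bm u)+t$ for all $\bm u\in\Lambda$.

Fix such a sample and any $\bm v\in\R^p$. Independently for each $j$, round $v_j$ to one of its two neighbors $u_j$ in $\eta_j\mathbb Z$ so that $\E'u_j=v_j$, where $\E'$ averages over the rounding. The neighbors do not have opposite signs, so $\E'N(\bm u)=N(\bm v)$. If $q_j$ is the fractional part of $|v_j|/\eta_j$, the variance of $u_j$ is $\eta_j^2q_j(1-q_j)\le\eta_j|v_j|$. For $\phi\in\{f,g\}$ and $\bm d\in\R^p$, Taylor's formula and $|\phi''|\le2$ now give
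\[
|\E'\phi(\bm d^\top\bm u)-\phi(\bm d^\top\bm v)|
\le\E'\{\bm d^\top(\bm u-\bm v)\}^2\le\sum_jd_j^2\eta_j|v_j| .
\]
Apply this to $g$ with $\bm d=\bm U$ and to $f$ with $\bm d=\bm U_i$, and average. We obtain
\[
D(\bm v)\le\E'D(\bm u)+(K+M^2)N(\bm v)\le(1+K+M^2)N(\bm v)+t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rsc}]
Let $\varepsilon=\sqrt{\alpha/(12K)}$. Since $\nu$ is bounded below, we can choose a constant $c>0$ with
\[
c+(1+K+M^2)c\,\varepsilon/\sqrt\nu\le\alpha\varepsilon^2/6 .
\]
Apply Lemma~\ref{round} with $t=c$ and $\bm U_i=\bm1_{G_i}y_i\x_i$, where $G_i$ is the event $G$ for the $i$th observation.

Write a nonzero $\h$ as in the statement as $\h=\theta\bm v$, with $\theta>0$ and $\sigma(\bm v)=\varepsilon$, and put $a_i=\bm U_i^\top\bm v$. By \eqref{pop}, $N(\bm v)\le c\|\bm v\|_2\le c\varepsilon/\sqrt\nu$. Hence A2, \eqref{mom} and \eqref{fg} give
\begin{equation}\label{avg}
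\frac1n\sum_if(a_i)\ge\alpha\varepsilon^2-K\varepsilon^4-\frac{\alpha\varepsilon^2}{6}=\frac34\alpha\varepsilon^2 .
\end{equation}

Let $t_i=y_i\x_i^\top\bs$ and $\tau=\kappa_3\delta^2/6$. On $G_i$, the Lipschitz bound gives $B_\delta''\ge\frac34\kappa_3$ on $[t_i-\tau,t_i+\tau]$. The $i$th term of $n\Delta(\h)$ is then
\begin{align*}
\theta a_i\{B_\delta'(t_i+\theta a_i)-B_\delta'(t_i)\}
&\ge\tfrac34\kappa_3\,\theta|a_i|\min\{\theta|a_i|,\tau\}\\
&\ge\tfrac34\kappa_3\,\theta\min\{\theta,\tau\}f(a_i).
\end{align*}
Off $G_i$, the $i$th term is nonnegative by convexity, and $f(a_i)=0$. Averaging and using \eqref{avg},
\[
\Delta(\h)\ge\tfrac9{16}\alpha\kappa_3\,\sigma(\h)\min\{\sigma(\h),\varepsilon\tau\}.
\]
By \eqref{pop}, the lemma follows with $r=\varepsilon\tau/\sqrt{\kappa_1}$.
\end{proof}

\subsection{Appendix B}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\h=\bh-\bs$ and $\rho=\|\h\|_2$; we may assume $\rho>0$. With $\mu=(1+w_{\max}w_{\min})\lambda_1/\Gamma$, the event $P_1$ gives
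\[
\lambda_1-w_{\min}z^\star\ge\mu,\qquad z^\star+w_{\max}\lambda_1\le\gamma\mu .
\]
Since $-\nabla\ell(\bh)$ is a subgradient of the penalty at $\bh$,
\[
\Delta(\h)\le\bm z^\top\h+\lambda_1(\|\bm W\bs\|_1-\|\bm W\bh\|_1).
\]
Separating $S$ from $S^c$, we find
\begin{equation}\label{basic}
\Delta(\h)+\mu\|\bm W_{S^c}\h_{S^c}\|_1\le
Q:=\bm z_S^\top\h_S+\lambda_1\sum_{j\in S}w_j(|\beta_j^\star|-|\hat\beta_j|).
\end{equation}
Now $Q\le(z^\star+w_{\max}\lambda_1)\|\h_S\|_1\le\gamma\mu\|\h_S\|_1$ and $\Delta(\h)\ge0$, so $\h\in\C$.

Work outside the exceptional event of Lemma~\ref{rsc}, and suppose that
\begin{equation}\label{small}
N(\h)\le c\rho\qquad\text{and}\qquad Q<\bar\kappa r\rho .
\end{equation}
Then $\bar\kappa\min\{\rho,r\}\le Q/\rho<\bar\kappa r$. The minimum is therefore $\rho$, and
\begin{equation}\label{end}
\bar\kappa\rho\le Q/\rho\le(z^\star+w_{\max}\lambda_1)\sqrt s .
\end{equation}
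It remains to check \eqref{small}. Note that $\eta\le2\lambda_1/b$.

\smallskip
(i) We have $N(\h)/\rho\le\eta\Gamma\sqrt s$ and $Q/\rho\le\gamma\mu\sqrt s$. Both are at most a constant times $\lambda_1\sqrt s$, so \eqref{small} holds for small $c_1$. Also $s\log(p)/n\le(c_1/b)^2$. For small $c_1$ this gives $e^{s+1-cn}\le e^{-c_1n}$ and $\nu\ge8\kappa_1/9$, so that $\bar\kappa\ge\alpha\kappa_1\kappa_3/2$. Thus \eqref{end} proves (i).

\smallskip
(ii) Condition \eqref{size} gives $s\log s=O(n)$, hence $s=o(n)$. Therefore $e^{s+1-cn}\to0$. Since $\E\bm z=\bm0$ and $|B_\delta'|\le1$, also $\E\|\bm z_S\|_2^2\le Ks/n\to0$. Next, $\bs\in\C$ and $|\x^\top\bs|\le1+\delta$ on $G$, so A2 and \eqref{pop} give $\alpha\nu\|\bs\|_2^2\le(1+\delta)^2$. Dropping the terms $-|\hat\beta_j|$ from $Q$, we get, for a constant $C_0$,
\[
Q\le\|\bm z_S\|_2\,\rho+C_0w_{\max}\lambda_1\sqrt s .
\]
Fix a small constant $\zeta>0$. With probability tending to one, $\|\bm z_S\|_2\le\zeta$. If $\zeta\rho\le C_0w_{\max}\lambda_1\sqrt s$, the claim holds. Otherwise $Q\le2\zeta\rho$, and \eqref{basic} gives
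\[
N(\h)/\rho\le\sqrt{s/n}+2\zeta w_{\min}\eta/\mu .
\]
As $\eta/\mu\le2\Gamma/b$, condition \eqref{small} holds for small $\zeta$ and large $n$, and \eqref{end} proves (ii).

\smallskip
The last assertion follows from (ii), \eqref{lam} and $z^\star+w_{\max}\lambda_1\le\gamma\mu$.
\end{proof}

\subsection{Appendix C}

The following example justifies our form of A2. It is not used in the proof of Theorem~\ref{main}.

\begin{proposition}
There is a fixed law, with continuous class densities and a unique sparse target, for which A1 and A3 hold for large $n$ and $B_\delta''(y\x^\top\bs)>1$ on a ball, but the Lasso tuned by \eqref{lam} has error at least a constant times $n^{-1/4}$ with probability at least $1-\xi$.
\end{proposition}

\begin{proof}
Take $p=2$, $\delta=1/2$, $\bm W=\bm I$ and $\gamma=2$. Let $\x=y\bm Z$, where $y,Z_1,Z_2$ are independent and $y$ is a uniform sign. Let $Z_2$ have a continuous even density that is positive exactly on $(-1,1)$. Let $Z_1$ have a continuous density that is positive exactly on $(-\frac12,\frac12)\cup(\frac32,2)$ and is even on the first interval.

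At $\bs=(1,0)^\top$ the population gradient is $-\E[\bm Z\bm1_{\{Z_1<1/2\}}]=\bm0$, so $\bs$ is a minimizer. If $\bs+\h$ were another, $B_\delta$ would almost surely be affine between $Z_1$ and $Z_1+\bm Z^\top\h$. But this segment meets $(\frac12,\frac32)$ with positive probability. For $h_1\ge0$, take $Z_1$ just below $\frac12$ and $h_2Z_2\ge|h_2|/2$. For $h_1<0$, take $Z_1$ just above $\frac32$ and $h_2Z_2\le0$.

The design is bounded and nondegenerate, so A1 holds for large $n$ by Hoeffding's inequality, and A3 holds with $M=2$. On the ball of radius $1/4$ about $(y,0)^\top$ we have $B_\delta''(y\x^\top\bs)\ge9/8$. By Remark~\ref{score}, $z^\star\le\lambda_1/3$ with probability at least $1-\xi$.

On this event, let $\h=\bh-\bs$. If $\hat\beta_1\le0$, then $\|\h\|_2\ge1$. Otherwise $\partial_1\ell(\bh)=-\lambda_1$. Since $B_\delta''(Z_1)=0$ almost surely and $B_\delta''$ is $6$-Lipschitz,
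\[
\frac{2\lambda_1}{3}\le|\partial_1\ell(\bh)-\partial_1\ell(\bs)|
\le\frac3n\sum_i|Z_{i1}|(\bm Z_i^\top\h)^2\le30\|\h\|_2^2 .
\]
The claim follows because $\lambda_1$ is a constant multiple of $n^{-1/2}$.
\end{proof}

\end{document}
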